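# A Complete Recipe for Local MCMC, and a Limit on Irreversible Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

The recipe of Ma, Chen and Fox describes every diffusion with a given stationary law by a diffusion matrix $\mathbf D$ and a curl matrix $\mathbf Q$. Large models call for *local* samplers, whose moves each involve a few neighboring variables. The curl matrix supplied by the recipe, however, is dense and comes with no useful bound. We prove a local completeness theorem whose constants do not depend on the size of the model. For every nearest-neighbor Markov random field with invertible interactions on a cubic lattice of dimension at least three, every local sampler has a sparse, local, bounded curl matrix. The theorem covers Ising, Potts and spin glass models at all positive temperatures, and it allows auxiliary variables and rates tuned to the target. It follows that no local sampler with a fixed amount of noise beats the Gibbs sampler by more than a constant factor, in relaxation time or in the asymptotic variance of any observable. In particular, such samplers all have the same dynamic critical exponent on the three-dimensional Ising model, whether or not they are reversible. Both local completeness and the variance bound fail in dimension two. For diffusions with polynomial coefficients, we prove local completeness and the limit on relaxation time for quartic fields on any graph of bounded degree.

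## 1 Introduction

Detailed balance is a convenient way to give a Markov chain the right stationary law, but it is not necessary. Giving it up can accelerate Langevin dynamics [1, 2] and reduce the variance of its averages [3], and the best way to do so is still being studied [4]. Irreversible updates have also been designed for discrete models [5, 6]. The hope is that irreversibility can change how the cost of sampling *scales*, for instance at a phase transition.

Ma, Chen and Fox [7] gave this search a definite form. They showed that a diffusion $d\mathbf z=\mathbf f\,dt+\sqrt{2\mathbf D}\,d\mathbf W$ with stationary density proportional to $e^{-H}$ has drift

$$
\mathbf f=-(\mathbf D+\mathbf Q)\nabla H+\Gamma,\qquad \Gamma_i=\sum_j\frac{\partial}{\partial z_j}(\mathbf D_{ij}+\mathbf Q_{ij}),\tag{1}
$$

for some skew-symmetric $\mathbf Q(\mathbf z)$. They left open which pairs $(\mathbf D,\mathbf Q)$ suit a given target. The recipe has since been extended to jump processes [8] and to manifolds [9].

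These results do not take the structure of the model into account. Even if each $\mathbf f_i$ involves only a few variables, the $\mathbf Q$ of [7] is $e^H$ times an inverse Fourier transform in all of them. The matrices used in practice are sparse and local. Does restricting to such matrices lose any local samplers? A sampler could be correct only through a cancellation spread over the whole model, with no local piece preserving the target. Künsch [10] found one for the planar Ising model. Godrèche and Bray [11, 12] looked for analogues on the cubic lattice and found none among translation-invariant single-spin rates that depend on nearest neighbors. De Carlo and Gabrielli [13] constructed irreversible dynamics from local cycles. To our knowledge, no classification was known for samplers of arbitrary range on an interacting model with a phase transition.

We give such a classification. In three or more dimensions, a local sampler that preserves the target is a sum of local pieces that each preserve it. The argument turns the sampler into a conserved quantity of the transfer matrix, and then shows that this quantity must be trivial. We examine its terms of largest support, an idea that Shiraishi [14] introduced for quantum spin chains and that was extended to Hamiltonians in higher dimensions in [15, 16]. Our version treats transfer matrices with arbitrary inhomogeneous couplings, using a majority argument over three directions.

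Local completeness determines how much a curl can gain. A local curl gives a *sector condition*, a standard tool for comparing irreversible and reversible dynamics [17, 18]. Lifting a reversible chain can gain up to a square root [19, 20]. We find that a local sampler can gain a factor $F$ only if its noise level is $O(1/F)$.

Sec. 2 states the recipe, its completeness and the resulting speed limit, first for discrete fields and then for diffusions. Sec. 3 applies the theory to known samplers and shows that it fails in the plane. The longer proofs are in the Supplement.

## 2 A Complete Local MCMC Framework

Let $\Lambda=(\mathbb Z/m\mathbb Z)^d$ with $m\ge3$, and let $\theta_i\in\{1,\dots,q\}$ for $i\in\Lambda$. The target is

$$
p(\theta)\propto\prod_{\text{edges }ij}K_{ij}(\theta_i,\theta_j),\qquad \kappa^{-1}\le K_{ij}(a,b)\le\kappa,\qquad \|K_{ij}^{-1}\|\le\kappa .\tag{2}
$$

Here $K_{ij}=K_{ji}^T$ is an invertible $q\times q$ matrix, which may vary from edge to edge. External fields and sitewise likelihoods can be absorbed into these matrices. For Ising and Potts models, invertibility means that the coupling is nonzero.

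Each site may also carry a finitely valued auxiliary variable $r_i$. Given $\theta$, the $r_i$ are independent, with probabilities that are at least $\kappa^{-1}$ and depend only on $\theta$ within distance $R$ of $i$. We write $z=(\theta,r)$ and let $\pi$ be the joint law. Inner products and adjoints are taken in $L^2(\pi)$.

A *constant* depends only on $d,q,\kappa,R$, and never on $m$. A function is *local at $i$* if it is bounded by a constant and depends only on variables within a constant distance of $i$. An operator is local at $i$ if it has the form

$$
(Ph)(z)=\sum_{z'_B}P(z_B,z'_B)\,h(z'_B,z_{B^c}),\tag{3}
$$

where $B$ is a ball of constant radius about $i$ and the entries are bounded by a constant. An array $(M_{ij})$ is local if $M_{ij}$ is local at $i$ and vanishes when $i$ and $j$ are more than a constant distance apart. The same applies to arrays with more indices. A local operator has a local adjoint, and its norm is bounded by a constant.

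A **local sampler** is a generator $L=\sum_kL^0_k$ with stationary law $\pi$. Each $L_k^0$ is a Markov generator of the form (3) on the ball of radius $R$ about $k$, with total jump rate at most one. One unit of time therefore costs about one sweep. *The individual $L_k^0$ need not preserve $\pi$.* Their rates may be chosen with full knowledge of the target.

### 2.1 Devising Local Samplers from Two Matrices

Let $E_B$ be conditional expectation given the variables outside $B$, and put $\partial_i=1-E_{\{i\}}$. The Gibbs sampler has generator and Dirichlet form

$$
G=-\sum_i\partial_i,\qquad \mathcal E(h)=\sum_i\|\partial_ih\|^2 .
$$

The generator of (1) is $-\nabla^*(\mathbf D+\mathbf Q)^T\nabla$. Its discrete counterpart is

$$
L=-\sum_{i,j}\partial_i(\mathbf D_{ij}+\mathbf Q_{ij})\partial_j ,\tag{4}
$$

where $\mathbf D$ and $\mathbf Q$ are arrays of operators, $\mathbf D$ is self-adjoint and positive semidefinite, and $\mathbf Q_{ij}^*=-\mathbf Q_{ji}$. The *local recipe* consists of the Markov generators (4) with $\mathbf D$ and $\mathbf Q$ local.

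We say that $L$ has *noise level* $\varepsilon>0$ if

$$
-\langle h,Lh\rangle\ge\varepsilon\,\mathcal E(h)\quad\text{for all }h.
$$

This is the analogue of $\mathbf D\succeq\varepsilon I$. It holds if every single-site change occurs at rate at least $\varepsilon$, or if the sampler includes Gibbs updates at rate $\varepsilon$.

For $\varphi$ of mean zero, $v_L(\varphi)=2\langle\varphi,(-L)^{-1}\varphi\rangle$ is the asymptotic variance of its time average. The relaxation time $t_L$ is the first time at which $e^{tL}$ has norm at most $1/e$ on functions of mean zero.

**Theorem 1.** *Every generator $L$ in the local recipe preserves $\pi$. If it has noise level $\varepsilon$, then for a constant $c>0$ and every $\varphi$ of mean zero,*

$$
c\,\varepsilon\,v_G(\varphi)\le v_L(\varphi)\le\varepsilon^{-1}v_G(\varphi),\qquad c\,\varepsilon\,t_G\le t_L\le\varepsilon^{-1}t_G.\tag{5}
$$

*Proof.* Each $\partial_i$ is self-adjoint and annihilates constants, so $L^*1=0$. The rest is the usual sector argument [18]. Locality and Cauchy–Schwarz give

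$$
\langle g,Lh\rangle^2\le C\,\mathcal E(g)\,\mathcal E(h).
$$

Let $-Lu=\varphi$. Then $v_L(\varphi)=2\langle\varphi,u\rangle\ge2\varepsilon\mathcal E(u)$, and

$$
v_G(\varphi)=2\sup_g\frac{\langle\varphi,g\rangle^2}{\mathcal E(g)}\le 2C\,\mathcal E(u)\le\frac C\varepsilon\,v_L(\varphi).\tag{6}
$$

Taking $g=u$ in the supremum gives $v_G\ge\varepsilon v_L$.

For $\|\varphi\|=1$ we have $v_L(\varphi)\le2\int_0^\infty\|e^{tL}\|\,dt\le4t_L$, whereas the largest value of $v_G(\varphi)$ is $2t_G$. This bounds $t_L$ from below. The upper bound follows from $\|e^{tL}\|\le e^{-\varepsilon t/t_G}$. ∎

The lower bounds in (5) also hold against the plain Gibbs sampler for $p$, for observables of $\theta$. Indeed, conditioning on auxiliary variables can only decrease $\mathcal E(g)$ when $g=g(\theta)$.

### 2.2 Completeness of the Local Framework

Theorem 1 leaves room for a faster local sampler whose curl matrix is not local. Our main result excludes this.

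**Theorem 2.** *Let $d\ge3$, and let $L$ be any local sampler for a target of the form* (2).

*(a) There are operators $L_k$, local at $k$, such that $L=\sum_kL_k$ and $L_k1=L_k^*1=0$ for every $k$.*

*(b) $L$ has the form* (4) *with local $\mathbf D$ and $\mathbf Q$.*

*Consequently* (5) *holds for every local sampler with noise level $\varepsilon$.*

Part (a) says that global balance implies balance block by block. The $L_k$ may have negative rates, but adding a constant multiple of a block Gibbs generator $E_B-1$ makes each one a Markov generator. So, after adding block Gibbs updates, every local sampler is a random scan of block updates that each preserve the target.

The proof is in Supplement A. It constructs $\mathbf Q$ from the rates by a bounded amount of linear algebra per site, and it uses no decay of correlations.

### 2.3 Local Diffusions

We now return to (1). Take any finite graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Each site carries $\theta_i\in\mathbb R$ and at most $N$ real auxiliary variables, such as momenta or thermostats. Let

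$$
H=U(\theta)+\tfrac12|r|^2,\qquad U(\theta)=\sum_i\Big(\tfrac14\theta_i^4+h_i\theta_i\Big)+\sum_{\operatorname{dist}(i,j)\le1}J_{ij}\theta_i\theta_j,\tag{7}
$$

with $|h_i|,|J_{ij}|\le\kappa$. These targets include coupled double wells, which have phase transitions.

Suppose that each $\mathbf f_\alpha$ and $\mathbf D_{\alpha\beta}$ is a polynomial in the variables within distance $R$ of the site of coordinate $\alpha$. Its degree is at most $N$, and its coefficients are bounded by $\kappa$. Suppose also that $\mathbf D_{\alpha\beta}=0$ when the two sites are more than $R$ apart. Constants now depend only on $\Delta,N,\kappa,R$. A *local polynomial* has range, degree and coefficients bounded by constants.

**Theorem 3.** *If $e^{-H}$ solves the stationary Fokker–Planck equation of such a diffusion, then* (1) *holds with a local array $\mathbf Q$ of local polynomials. Suppose in addition that the diffusion is nonexplosive, has stationary law $\pi\propto e^{-H}$, and satisfies $\mathbf D\succeq\varepsilon I$ with $0<\varepsilon\le1$. Then*

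$$
t_L\ge c\,\varepsilon\,t_{\rm Lan},
$$

*where $t_{\rm Lan}$ is the relaxation time of $d\theta=-\nabla U\,dt+\sqrt2\,d\mathbf W$.*

The polynomial $\mathbf Q$ may be unbounded, but the estimate loses no factor that grows with the graph. The proof is in Supplement B.

## 3 Applying the Theory

### 3.1 Placing Previous Samplers in the Local Framework

**Irreversible block updates.** The updates of Suwa and Todo [5] and the cycle dynamics of [13] preserve the target one block at a time. Theorem 2 shows that, for $d\ge3$, linear combinations of such block updates exhaust the local samplers.

**Directed Ising dynamics.** The search in [11, 12] concerned one family of nearest-neighbor rates. At larger range, irreversible samplers do exist on the cubic lattice: one can drive two adjacent spins around their four joint states. Theorem 2 describes all of them, at every range, with moves of several spins and without translation invariance.

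**Critical slowing down.** Consider the Ising model with $d\ge3$, with inverse temperature $\beta$ in a compact subset of $(0,\infty)$ that may contain the critical point. At fixed range and noise level, (5) gives $t_L\asymp t_G$ uniformly in $m$ and $\beta$. Hence $\log t_L/\log m$ has the same limit points as for the Gibbs sampler. This universality of the dynamic critical exponent follows from a comparison of Dirichlet forms when $L$ is reversible. Theorem 2 removes that assumption. The same comparison holds for every realization of a $\pm J$ spin glass.

**Lifted samplers.** Direction variables attached to the sites are covered by the $r_i$. They can reduce the relaxation time by a growing factor only if the noise level tends to zero. A single global direction variable [21] and cluster moves are not local, so the theorem does not restrict them.

**Summary.** On these targets, a sampler that scales better than the Gibbs sampler must either be nonlocal or have vanishing noise.

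### 3.2 Local Samplers Outside the Recipe

For the Ising model on $(\mathbb Z/m\mathbb Z)^2$, with $\theta_x=\pm1$, Künsch's sampler [10] flips $\theta_x$ at rate

$$
e^{-4\beta}\exp\{-2\beta\,\theta_x(\theta_{x+e_1}+\theta_{x+e_2})\}.\tag{8}
$$

It reads only two of the four neighbors, and it has noise level $e^{-8\beta}$.

**Theorem 4.** *For every $\beta>0$, the local sampler* (8) *has no decomposition as in Theorem 2(a) with constants independent of $m$. At the critical $\beta$, there are observables $\varphi_m$ such that $v_L(\varphi_m)/v_G(\varphi_m)\to0$ as $m\to\infty$ through even values.*

The proof is in Supplement C. Thus $d\ge3$ is necessary both for completeness and for the variance bound. Stacking uncoupled planes shows that invertibility cannot be dropped from (2) either.

The quartic term in (7) is also needed. Let $A$ be $\mu^2$ minus the lattice Laplacian, with $0<\mu\le1$. For two real fields $\phi,\psi$, take

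$$
H=\tfrac12|A\phi|^2+\tfrac12\psi^TA\psi,\qquad \mathbf D=I,\qquad \mathbf f=-\nabla H+(\psi,-A\phi).
$$

This local diffusion preserves $e^{-H}$. In whitened coordinates, a mode of $A$ with eigenvalue $a$ has drift $(-a^2x+\sqrt a\,y,\,-\sqrt a\,x-ay)$. For small fixed $\delta>0$, the form $x^2+y^2+\delta\sqrt a\,xy$ decays along this drift at a rate of order $a$. The relaxation time is therefore $O(\mu^{-2})$, compared with $\mu^{-4}$ for Langevin dynamics. The curl matrix involves the nonlocal operator $A^{-1}$.

## 4 Conclusion

We proved that locality of a sampler forces locality of its curl matrix for two families of targets with phase transitions. At a fixed noise level, optimizing over all local samplers for these targets gains only a constant factor. The planar Ising model and Gaussian fields show that this is a property of the target and can fail.

Our constants grow quickly with the range $R$, so the results leave room for useful constant gains. Three cases remain open: general finite-range interactions, diffusions with nonpolynomial coefficients, and the best scaling attainable as the noise vanishes.

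---

# Supplementary Material

## A Proof of Completeness

We may assume that $m$ is large compared with all the radii below. Otherwise $L$ is itself local and Theorem 2(a) is trivial.

A function $g$ is *null at $i$* if it is local at $i$ and $E_Bg=0$ for a ball $B$ of constant radius about $i$. The last condition says that $g$ is orthogonal to every function of the variables outside $B$. A *current* is a local antisymmetric array $J$ of functions, and $(\operatorname{div}J)_i=\sum_jJ_{ij}$. We write $\equiv$ for equality up to a multiple of the constant function or of the identity matrix.

Theorem 2 will follow from the next statement.

**Proposition 5.** *Let $d\ge3$. If $\rho_i$ is null at $i$ for every $i$ and $\sum_i\rho_i=0$, then $\rho=\operatorname{div}n$ for a current $n$ whose entries are null.*

The proof has three steps.

- We write $\rho$ as the divergence of a current that need not be null.
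- We represent the flux of this current through a layer by a matrix, and show that the matrix is scalar.
- We correct the current, without changing its divergence, until its entries are null.

Auxiliary variables are ignored until the end of Sec. A.4.

### A.1 Splitting sums that vanish

We use two tensor products over sites: that of functions on $\{1,\dots,q\}$, and that of $q\times q$ matrices.

For functions, fix a basis consisting of $1$ and of functions with sum zero. For matrices, use these functions as diagonal matrices, together with the matrix units $|a\rangle\langle b|$ for $a\ne b$. A *monomial* is a tensor product of basis elements. Its *support* is the set of sites where the factor is not $1$.

**Lemma 6.** *The following hold in either tensor product.*

*(i) If $g_i$ is local at $i$ and $\sum_ig_i\equiv0$, then $g_i\equiv\sum_jJ_{ij}$ for a local antisymmetric array $J$ supported on lattice edges.*

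*(ii) If $J$ is local and antisymmetric and $\sum_jJ_{ij}\equiv0$ for each $i$, then $J_{ij}\equiv\sum_kM_{ijk}$ for a local, totally antisymmetric array $M$.*

*Proof.* Treat each nonconstant monomial separately, and choose a site $o$ in its support.

In (i), its coefficients $\alpha_i$ sum to zero and vanish far from $o$. The array

$$
\alpha_{ij}=\alpha_i\delta_{jo}-\alpha_j\delta_{io}\tag{9}
$$

is antisymmetric and has row sums $\alpha_i$. Route each entry along a shortest lattice path.

In (ii), its coefficients $\alpha_{ij}$ have zero row sums. Take

$$
\alpha_{ijk}=\alpha_{ij}\delta_{ko}+\alpha_{jk}\delta_{io}+\alpha_{ki}\delta_{jo}.
$$

Only a constant number of monomials contribute near any site, so both resulting arrays are local. ∎

### A.2 From functions to matrices

Write sites as $(x,t)$, with $x\in\Sigma=(\mathbb Z/m\mathbb Z)^{d-1}$ and layer $t\in\mathbb Z/m\mathbb Z$. Matrices are indexed by configurations of one layer. Let $V_t$ be the diagonal matrix given by the product of the edge weights within layer $t$, and set

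$$
W_t=\bigotimes_{x\in\Sigma}K_{(x,t),(x,t+1)},\qquad T_t=V_tW_t .
$$

The transfer matrix $T_t$ is invertible. Conjugation by $V_t^{\pm1}$ or $W_t^{\pm1}$ takes local matrices to local matrices, because all factors that do not touch the support cancel.

Let $g=g_s\cdots g_{s'}$, where $g_\tau$ is a function of layer $\tau$ and $s\le t\le s'$ is a short interval of layers. Regard each $g_\tau$ as a diagonal matrix and define

$$
O_t(g)=(T_s\cdots T_{t-1})^{-1}\,(g_sT_s\cdots g_{s'}T_{s'})\,(T_t\cdots T_{s'})^{-1}.\tag{10}
$$

Extend this definition linearly. Enlarging the interval does not change $O_t(g)$, and $O_t(1)=1$.

**Lemma 7.** *Let $d\ge2$, and let $g$ be local at $(x,t)$.*

*(i) $O_t(g)$ is local at $x$, and $O_{t+1}(g)=T_t^{-1}O_t(g)T_t$.*

*(ii) $O_t$ is a bijection from functions of layers $t,t+1$ onto all matrices. Its inverse preserves locality.*

*(iii) $O_t(g)=0$ if and only if $g$ is null.*

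*Proof.* (i) The conjugation formula follows from (10). For a product, $O_t(g)=O_t(g_s)\cdots O_t(g_{s'})$. Each factor comes from $O_\tau(g_\tau)=g_\tau$ by a constant number of conjugations, and so is local.

(ii) For a function of two layers, $O_t(g)=(g\circ T_t)T_t^{-1}$, where $\circ$ is the entrywise product. The unique preimage of $A$ is therefore the entrywise quotient

$$
\frac{AT_t}{T_t}=\frac{(V_t^{-1}AV_t)W_t}{W_t}.
$$

The factors of $W_t$ outside the support of $V_t^{-1}AV_t$ cancel. The quotient is thus local when $A$ is.

(iii) Suppose $E_Bg=0$, and choose the interval so that $B$ lies in its interior. Each entry of the middle factor of (10) contains the sum over $\theta_B$ of $g$ times all edge weights touching $B$. This sum is zero.

Conversely, let $g$ depend on $X\times[s,s']$, with $s'\ge s+2$. We remove its dependence on the top layer. Write $a$ for the spins on $X\times\{s'-1\}$, $b$ for those on $X\times\{s'\}$, and $\omega$ for the other spins in layers $s,\dots,s'-1$.

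The conditional law of $a$ is proportional to $w(a,\omega)W_X(a,b)$. Here $w$ is local and bounded below, and $W_X$ is a tensor product of a constant number of the matrices $K$. Solve

$$
\sum_ag'(a,\omega)\,w(a,\omega)W_X(a,b)=\sum_ag(a,b,\omega)\,w(a,\omega)W_X(a,b)\quad\text{for all }b.
$$

Since $W_X^{-1}$ is bounded, the solution $g'$ is local. It does not involve layer $s'$, and $g-g'$ is null.

After a constant number of repetitions, $g$ is a null function plus a function $g''$ of layers $s,s+1$. If $O_t(g)=0$, then $O_s(g'')=0$, and (ii) gives $g''=0$. ∎

### A.3 Local conserved quantities are scalar

This is the only step that uses $d\ge3$. We apply the following observation twice.

**Lemma 8.** *Let $\bigotimes_{x\in X}\mathcal V_x$ be a tensor product of finite-dimensional spaces. Let $u_1,u_2,u_3\in X$, not necessarily distinct. At each of these sites, let $\mathcal F_x,\mathcal F'_x\subset\mathcal V_x$ be subspaces with zero intersection. Let $\mathcal M$ be the span of the pure tensors whose factor at $u_k$ lies in $\mathcal F_{u_k}$ for at least two indices $k$. Define $\mathcal M'$ in the same way from $\mathcal F'$. Then $\mathcal M\cap\mathcal M'=0$.*

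*Proof.* Choose a basis at each site, containing bases of both subspaces at the sites $u_k$. Then $\mathcal M$ and $\mathcal M'$ are spanned by subsets of the product basis. These subsets are disjoint, because two majorities of $\{1,2,3\}$ share an index. ∎

**Lemma 9.** *Let $d\ge3$. Suppose that each $A_t$, for $t\in\mathbb Z/m\mathbb Z$, is a sum of local matrices, and that $A_{t+1}\equiv T_t^{-1}A_tT_t$. Then every $A_t$ is scalar.*

*Proof.* Put $A_t'=V_t^{-1}A_tV_t$, so that $A_{t+1}\equiv W_t^{-1}A'_tW_t$.

*A measure of size.* Start with the linear forms $x_1$, $x_2$ and $-x_1-x_2$ on $\mathbb Z^{d-1}$. Perturb them slightly to obtain injective real forms $\ell_1,\ell_2,\ell_3$ whose sum is still zero.

Let $e_k$ be the signed unit vector that maximizes $\ell_k$, and put $\gamma_k=\ell_k(e_k)$. The three vectors $e_k$ are distinct. Each $\gamma_k$ is close to one, so

$$
\gamma_i+\gamma_j>\gamma_k\quad\text{for all }i,j,k.\tag{11}
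$$

For a nonempty set $X$ of small diameter, define

$$
s(X)=\sum_{k=1}^3\max_X\ell_k .
$$

This quantity is translation invariant, so it is well defined on $\Sigma$ by lifting to $\mathbb Z^{d-1}$. Write $u_k$ for the site of $X$ that maximizes $\ell_k$. The size of a monomial is the size of its support.

Suppose that some $A_t$ is not scalar. Let $s^*$ be the largest size of a nonconstant monomial in any $A_t$ or $A'_t$.

*Claim: a monomial of size $s^*$ in $A_t$ or $A'_t$ has a diagonal factor at $u_k$ for at least two indices $k$.*

Suppose instead that such a monomial of $A_t$ is off-diagonal at $u_1$ and $u_2$. The other pairs of indices, and the case of $A_t'$, are symmetric. Let $Y$ be the set of its off-diagonal sites, with factors $|a_x\rangle\langle b_x|$.

Collect all terms of $A_t$ with exactly these off-diagonal factors. Their sum is

$$
\bigotimes_{x\in Y}|a_x\rangle\langle b_x|\otimes F
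$$

for a nonzero function $F$ of the spins outside $Y$. Conjugation by a diagonal matrix preserves the off-diagonal factors. The corresponding function for $A'_t$ is

$$
F'=c\,F\prod_{y\notin Y}\mu_y(\theta_y),\qquad \mu_y(\theta_y)=\prod_{x\in Y,\ x\sim y}\frac{K_{xy}(b_x,\theta_y)}{K_{xy}(a_x,\theta_y)},\tag{12}
$$

where $c>0$ and the edge weights are those of layer $t$.

Let $y_k$ maximize $\ell_k$ on $Y$, and put $v_k=y_k+e_k$. Every neighbor of $v_k$ other than $y_k$ has a larger value of $\ell_k$ than $y_k$. Hence $y_k$ is the only neighbor of $v_k$ in $Y$. It follows that the three sites $v_k$ are distinct. It also follows that $\mu_{v_k}$ is nonconstant, since it is the ratio of two different rows of an invertible matrix.

There are two cases.

*Case 1: $\ell_3(u_3)>\ell_3(v_3)$.* Then $u_3$ is neither in $Y$ nor adjacent to it. Let $F_1\ne0$ be the sum of the monomials of $F$ whose support contains $u_3$. None of them involves $v_1$, since the corresponding term of $A_t$ would have size at least $s^*+\gamma_1$.

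The multiplier in (12) does not involve $u_3$. So the corresponding part of $F'$ is $cF_1\prod_y\mu_y$, and this does depend on $v_1$. Thus $A_t'$ has a monomial of size at least $s^*+\gamma_1$, a contradiction.

*Case 2: $\ell_3(u_3)\le\ell_3(v_3)$.* Then $s^*\le s(Y)+\gamma_3$. By (11), no monomial of $F$ or $F'$ involves two of the sites $v_1,v_2,v_3$.

Therefore $F$ lies in the span of products with factor $1$ at two of these sites. By (12), it also lies in the span of products with factor $1/\mu_{v_k}$ at two of them. The functions $1$ and $1/\mu_{v_k}$ are linearly independent. Lemma 8 gives $F=0$, a contradiction. This proves the claim.

*Passing to the next layer.* Conjugation by $W_t$ preserves the traceless matrices at each site. It therefore preserves the space of matrices with any given exact support. So we can choose $t$ and $X$, with $s(X)=s^*$, such that the part $Z$ of $A_t'$ with support $X$ is nonzero. The part of $A_{t+1}$ with that support is $W_t^{-1}ZW_t$.

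Let $\mathcal F_x$ be the traceless diagonal matrices, and let $\mathcal F'_x=K\mathcal F_xK^{-1}$, where $K=K_{(x,t),(x,t+1)}$. The claim, applied to $A_t'$ and to $A_{t+1}$, gives $Z\in\mathcal M\cap\mathcal M'$.

If diagonal matrices $S,S'$ satisfy $SK=KS'$, then $S_{aa}=S'_{bb}$ for all $a,b$, because every entry of $K$ is nonzero. Hence $\mathcal F_x\cap\mathcal F_x'=0$. Lemma 8 gives $Z=0$, a contradiction. ∎

### A.4 Proof of Proposition 5

By Lemma 6(i), $\rho\equiv\operatorname{div}J$ for a current on lattice edges. Write $I_{x,t}$ for its value from $(x,t)$ to $(x,t+1)$, and $J_{xy,t}$ for its values within layer $t$. Then

$$
\rho_{(x,t)}\equiv I_{x,t}-I_{x,t-1}+\sum_yJ_{xy,t}.\tag{13}
$$

Apply $O_t$ and sum over $x$. The left side vanishes because $\rho$ is null, and the last term cancels by antisymmetry. By Lemma 7(i), the matrices

$$
A_t=\sum_xO_t(I_{x,t})
$$

satisfy the hypothesis of Lemma 9. They are therefore scalar.

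Lemmas 6(i) and 7(ii) now give local functions $M_{xy,t}$, antisymmetric in $x,y$, such that $O_t(I_{x,t})\equiv\sum_yO_t(M_{xy,t})$. Define

$$
I'_{x,t}=I_{x,t}-\sum_yM_{xy,t},\qquad J'_{xy,t}=J_{xy,t}+M_{xy,t}-M_{xy,t-1}.
$$

This leaves the divergence unchanged, and $O_t(I'_{x,t})\equiv0$. Applying $O_t$ to (13) for the new current gives $\sum_yO_t(J'_{xy,t})\equiv0$.

Lemmas 6(ii) and 7(ii) then give local functions $M_{xyw,t}$, totally antisymmetric in $x,y,w$, such that

$$
J''_{xy,t}=J'_{xy,t}-\sum_wM_{xyw,t}
$$

satisfies $O_t(J''_{xy,t})\equiv0$. Again the divergence is unchanged.

Every entry of the current $(I',J'')$ is now mapped to a scalar matrix. Subtract that scalar from the entry, and call the result $n$. Its entries are null by Lemma 7(iii). Each function $\rho_i-(\operatorname{div}n)_i$ is constant and has mean zero, so it vanishes.

*Auxiliary variables.* Let $E^r_x$ average over $r_x$ given $\theta$. These projections commute. Write

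$$
\rho_i=\sum_X\rho_i^X,\qquad \rho_i^X=\prod_{x\in X}(1-E_x^r)\prod_{x\notin X}E_x^r\,\rho_i .
$$

Each $\rho_i^X$ is local and vanishes unless $X$ lies near $i$. Moreover, $\sum_i\rho_i^X=0$ for each $X$.

If $X\ne\emptyset$, choose $o\in X$. Then $E_o^r\rho_i^X=0$, so $\rho_i^X$ is null. Formula (9), with $\alpha_i=\rho_i^X$, gives a null current for this component.

The remaining component $\rho_i^\emptyset=\mathbb E[\rho_i\mid\theta]$ is null under $p$, so the argument above applies to it. The resulting current is also null under $\pi$, once each ball $B$ is enlarged by $R$. Indeed, if $h$ depends only on $z$ outside the enlarged ball, then $\mathbb E[h\mid\theta]$ depends only on $\theta$ outside $B$. Adding these currents completes the proof. ∎

### A.5 Proof of Theorem 2

(a) Put $\rho_i=(L_i^0)^*1$. The operator $L_i^0$ annihilates functions of the variables outside its ball, so $\rho_i$ is null. Stationarity says that $\sum_i\rho_i=0$.

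Take $n$ from Proposition 5. Choose balls $B_{ij}=B_{ji}$ of constant radius with $E_{B_{ij}}n_{ij}=0$, and define

$$
P_{ij}h=E_{B_{ij}}(n_{ij}h),\qquad L_i=L_i^0-\sum_jP_{ij}.
$$

The array $P$ is local and satisfies $P_{ji}=-P_{ij}$, $P_{ij}1=0$ and $P_{ij}^*1=n_{ij}$. Hence $\sum_iL_i=L$ and $L_i1=L_i^*1=0$.

(b) Suppose that $P$ and $P^*$ both have the form (3) on a ball $B$ of constant radius, and that both annihilate constants. Then $PE_B=E_BP=0$.

Let $\Pi_B$ be the pseudoinverse of $\sum_{i\in B}\partial_i$. It is self-adjoint. It is also local, since all conditional probabilities in $B$ are bounded below. From $\Pi_B\sum_{i\in B}\partial_i=1-E_B$ we obtain

$$
P=\sum_{i,j\in B}\partial_i\,(\Pi_BP\,\Pi_B)\,\partial_j.\tag{14}
$$

Applying (14) to $-\frac12(L_k-L_k^*)$ and summing over $k$ gives $\mathbf Q$.

For $\mathbf D$, let $S_k$ be the reversible generator whose off-diagonal entries are those of $\frac12(L_k^0+(L_k^0)^*)$. Then $\frac12(L+L^*)=\sum_kS_k$, because both sides have the same off-diagonal entries and annihilate constants. Each $-S_k$ is positive semidefinite. Applying (14) to these operators gives a local, positive semidefinite $\mathbf D$. ∎

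## B Proof of Theorem 3

**The curl matrix.** We reduce leading terms, as in the theory of Gröbner bases. In this section $\partial_\alpha$ is an ordinary derivative. Put

$$
\delta_\alpha=\partial_\alpha-(\partial_\alpha H),\qquad b_\alpha=\mathbf f_\alpha-\sum_\beta\delta_\beta\mathbf D_{\alpha\beta}.
$$

Stationarity reads $\sum_\alpha\delta_\alpha b_\alpha=0$, and (1) reads $b_\alpha=\sum_\beta\delta_\beta\mathbf Q_{\alpha\beta}$.

Give each $\theta_i$ weight one and each auxiliary variable weight two. Let $\eta_\alpha=z_\alpha^3$ for a coordinate of $\theta$, and $\eta_\alpha=z_\alpha$ otherwise. Then $\delta_\alpha$ is multiplication by $-\eta_\alpha$, plus terms that raise weight by less.

Let $w$ be the largest weight of a monomial in any $\eta_\alpha b_\alpha$. For a monomial $M$ of weight $w$, let $a^M_\alpha$ be its coefficient in $\eta_\alpha b_\alpha$. Stationarity gives $\sum_\alpha a_\alpha^M=0$. For each $M$ that occurs, form $a^M_{\alpha\beta}$ by (9), choosing $o$ with $a_o^M\ne0$. Set

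$$
\mathbf Q'_{\alpha\beta}=-\sum_Ma^M_{\alpha\beta}\,\frac{M}{\eta_\alpha\eta_\beta}.
$$

If $a^M_{\alpha\beta}\ne0$, then $\alpha\neq\beta$ and both $\eta_\alpha$ and $\eta_\beta$ divide $M$. So $\mathbf Q'$ is a local skew-symmetric array of local polynomials.

The field $b_\alpha-\sum_\beta\delta_\beta\mathbf Q'_{\alpha\beta}$ is local and has a smaller value of $w$. It still satisfies the stationarity equation, because the $\delta_\alpha$ commute. After a constant number of steps it vanishes. The sum of the arrays $\mathbf Q'$ is the required $\mathbf Q$.

**A bound from one test function.** Let $P_t$ be the semigroup, and let $g\in C_c^\infty$. By parabolic regularity, $P_tg$ is a smooth bounded solution of the backward equation. In stationarity, the quadratic variation of the bounded martingale $(P_{t-s}g)(\mathbf z_s)$ gives

$$
2\int_0^t\!\!\int|\mathbf D^{1/2}\nabla P_sg|^2\,d\pi\,ds\le\operatorname{Var}g .
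$$

Integration by parts and Cauchy–Schwarz then give

$$
\begin{aligned}
\langle g,g-P_tg\rangle&=\int_0^t\!\!\int\big((\mathbf D+\mathbf Q)\nabla g\big)\cdot\nabla P_sg\,d\pi\,ds\\
&\le\Big(\frac{t\operatorname{Var}g}{2\varepsilon}\int|(\mathbf D+\mathbf Q)\nabla g|^2d\pi\Big)^{1/2}.
\end{aligned}
$$

If $t_L<\infty$, the left side at $t=t_L$ is at least $(1-1/e)\operatorname{Var}g$. Therefore

$$
t_L\ge\frac{\varepsilon\operatorname{Var}g}{2\int|(\mathbf D+\mathbf Q)\nabla g|^2\,d\pi}.\tag{15}
$$

Let $\mathcal L=\nabla\cdot\nabla-\nabla U\cdot\nabla$. It is conjugate to a Schrödinger operator with confining polynomial potential. Its spectrum is thus discrete, and each eigenfunction times $e^{-U/2}$ is a Schwartz function [22].

Choose $g=g(\theta)$ of variance one with $-\mathcal Lg=\lambda g$, where $\lambda=1/t_{\rm Lan}$. The rapid decay allows us to use this $g$ in (15) after a cutoff. It also justifies the integrations by parts below. It remains to show that the integral in (15) is at most $C\lambda$.

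**Weighted gradient estimates.** All integrals are against $\pi$. Define

$$
\Psi_i=1+\sum_j(2\Delta)^{-\operatorname{dist}(i,j)}\theta_j^2 .
$$

The weights sum to at most two and are comparable at neighboring sites. Hence $\Psi_i\le C\Psi_j$ for neighbors, and $|\nabla\Psi_i|^2\le4\Psi_i$. By (7) and Cauchy–Schwarz,

$$
-\mathcal L\Psi_i\ge(\Psi_i-1)^2-C\Psi_i .
$$

Since $\int u^2(-\mathcal L\Psi_i)=2\int u\nabla u\cdot\nabla\Psi_i\le\int|\nabla u|^2+4\int\Psi_iu^2$, we obtain

$$
\int\Psi_i^2u^2\le C\int\big(u^2+|\nabla u|^2\big).\tag{16}
$$

Taking $u=1$ shows that $\int(\partial_iU)^2=\int\partial_i^2U\le C$. Because $\operatorname{Cov}(\theta_i,\partial_iU)=1$, it follows that $\lambda\le1/\operatorname{Var}\theta_i\le C$.

Put $u_i=\partial_ig$ and $S_k=\sum_i\int\Psi_i^{2k}u_i^2$, so that $S_0=\lambda$. Differentiating the eigenvalue equation gives

$$
-\mathcal Lu_i=\lambda u_i-3\theta_i^2u_i-\sum_j(J_{ij}+J_{ji})u_j .
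$$

Apply the identity $\int|\nabla(\psi u)|^2=\int\psi^2u(-\mathcal Lu)+\int|\nabla\psi|^2u^2$ with $\psi=\Psi_i^k$ and $u=u_i$. Drop the negative term containing $3\theta_i^2$, and sum over $i$. This yields

$$
\sum_i\int|\nabla(\Psi_i^ku_i)|^2\le C_kS_k.
$$

By (16), $S_{k+1}\le C'_kS_k$, and hence $S_k\le C''_k\lambda$ for every $k$.

Finally, $\mathbf D+\mathbf Q$ is a local array of local polynomials. After integrating out $r$, we get $\int|(\mathbf D+\mathbf Q)\nabla g|^2\le CS_k$ for a constant $k$. Substitution in (15) completes the proof. ∎

## C The 2-D Case: Proof of Theorem 4

**Stationarity.** Omit the factor $e^{-4\beta}$ in (8), and put $\mathsf c=\cosh2\beta$ and $\mathsf s=\sinh2\beta$. The rate of leaving $\theta$ by a flip at $x$ is

$$
\mathsf c^2-\mathsf c\mathsf s\,\theta_x(\theta_{x+e_1}+\theta_{x+e_2})+\mathsf s^2\theta_{x+e_1}\theta_{x+e_2}.
$$

The incoming flux, divided by $p(\theta)$, is the same expression with $-e_1,-e_2$ in place of $e_1,e_2$. The two sums over $x$ agree.

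**No local decomposition.** Suppose that the conclusion of Theorem 2(a) held. Only the operators $L_k$ near $x$ would contribute to $L\theta_x$, and each contribution would be null. But $L\theta_x$ is a nonzero function of two adjacent layers. For large $m$, this contradicts Lemma 7(ii) and (iii).

**Unbounded variance reduction.** Let $\beta$ be critical. Fix an integer $\ell$, take an even $m>2\ell+2$, and define

$$
h=\sum_b\theta_{(0,b)},\qquad g=\sum_b\sum_{a=1}^{\ell}\big(\theta_{(a,b)}-\theta_{(-a,b)}\big),\qquad\varphi_m=-Lh .
$$

We have $v_L(\varphi_m)=-2\langle h,Lh\rangle\le4m$ and $\mathcal E(g)\le2\ell m$. Translation invariance gives $\langle g,Lh\rangle=m\langle g,L\theta_0\rangle$. The variational formula in (6) therefore yields

$$
\frac{v_G(\varphi_m)}{v_L(\varphi_m)}\ge\frac{\langle g,L\theta_0\rangle^2}{4\ell}.\tag{17}
$$

Label the neighbors of the origin $\mathrm{E,N,W,S}$. As $g$ does not involve $\theta_0$, we may replace $L\theta_0$ by its conditional expectation

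$$
E_{\{0\}}L\theta_0=2e^{-4\beta}\,\frac{\sinh\beta(\theta_{\rm E}-\theta_{\rm W}+\theta_{\rm N}-\theta_{\rm S})}{\cosh\beta(\theta_{\rm E}+\theta_{\rm W}+\theta_{\rm N}+\theta_{\rm S})}.
$$

Expand the numerator by the addition formula. The term containing $\sinh\beta(\theta_{\rm N}-\theta_{\rm S})$ is odd under $b\mapsto-b$, so it is orthogonal to $g$. The other term equals $(\theta_{\rm E}-\theta_{\rm W})\,w$, where

$$
w=e^{-4\beta}\sinh2\beta\;\frac{\cosh\beta(\theta_{\rm N}-\theta_{\rm S})}{\cosh\beta(\theta_{\rm N}+\theta_{\rm S})}\ge w_0:=e^{-4\beta}\tanh2\beta .
$$

We now use a reflection argument in the spirit of [23]. Condition on the columns $a=0$ and $a=m/2$. This fixes $w$, and the two halves of the torus become independent with mirror-image laws. For $1\le a\le\ell$,

$$
\mathbb E\big[(\theta_{(a,b)}-\theta_{(-a,b)})(\theta_{\rm E}-\theta_{\rm W})\mid\text{columns}\big]=2\operatorname{Cov}\big(\theta_{(a,b)},\theta_{\rm E}\mid\text{columns}\big).
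$$

The right side is nonnegative by the FKG inequality. In a lower bound we may thus replace $w$ by $w_0$, and keep only the rows $0\le b\le\delta\ell$, for any $0<\delta<1$. Writing $\sigma(a,b)=\mathbb E[\theta_0\theta_{(a,b)}]$, the sum over $a$ telescopes:

$$
\langle g,L\theta_0\rangle\ge2w_0\sum_{0\le b\le\delta\ell}\big[\sigma(0,b)+\sigma(1,b)-\sigma(\ell,b)-\sigma(\ell+1,b)\big].
$$

The critical planar Ising model has a unique Gibbs state, and its two-point function at displacement $y$ lies between two positive multiples of $(1+|y|)^{-1/4}$ [23, 24]. By uniqueness, the torus correlations converge to that function as $m\to\infty$.

For small fixed $\delta$ and large $\ell$, the limit of each bracket is therefore at least $c\,\ell^{-1/4}$. The limit of the sum is at least $c\,\ell^{3/4}$. By (17),

$$
\liminf_{m\to\infty}\frac{v_G(\varphi_m)}{v_L(\varphi_m)}\ge c\,\ell^{1/2}.
$$

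The observables $\varphi_m$ do not depend on $\ell$, so letting $\ell\to\infty$ completes the proof. ∎
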